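\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Accelerated PDHG Algorithms without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized \texttt{Lasso}, like many problems of the form $\min_x f(x)+g(Fx)$, is often solved by the \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm. With primal step size $1/(ck)$, its squared error is known to be $O(1/k^2)$ when $f$ is $\mu$-strongly convex and $c<\mu$. We show that strong convexity is not needed. Under the usual qualification condition, local quadratic growth of the whole objective gives the same rate for the last iterate of the same algorithm. No restart, smoothness, uniqueness of the solution or dual error bound is required. The extrapolation parameter may be kept equal to one, and the step-size constant may be raised from $1$ to any value below the sharp threshold $4/3$. The proof rests on a discrete Lyapunov function with a moving reference point. For Lipschitz $g$ and every $p>1$, we further show that growth of order $p$ is necessary and sufficient for a uniform $O(k^{-2/(p-1)})$ bound under the corresponding step sizes. Finally, for the generalized \texttt{Lasso} with an arbitrary design matrix, we obtain the sharp rate $O(k^{-2\mu/c})$ for every $c>0$, where $\mu$ is the local growth constant.
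\end{abstract}

\section{Introduction}

Sparse regression, trend filtering and anisotropic total-variation reconstruction are instances of the generalized \texttt{Lasso}~\cite{TT},
\begin{equation}\label{lasso}
\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|Fx\|_1 .
\end{equation}
It belongs to the family of convex problems
\begin{equation}\label{prob}
\min_{x\in\R^{n_1}}\ \Phi(x):=f(x)+g(Fx),\qquad F\in\R^{n_2\times n_1},
\end{equation}
whose Lagrangian is $f(x)+\ip{Fx}{y}-g^\star(y)$. The \texttt{PDHG} algorithm of Chambolle and Pock~\cite{CP11}, started at an index $k_0\ge1$, seeks a saddle point by
\begin{equation}\label{pdhg}
\left\{\begin{aligned}
x_{k+1}&=\prox_{\tau_kf}\big(x_k-\tau_kF^\top y_k\big),\\
y_{k+1}&=\prox_{\sigma_kg^\star}\big(y_k+\sigma_kF[x_{k+1}+\theta_k(x_{k+1}-x_k)]\big).
\end{aligned}\right.
\end{equation}
Throughout the paper, $c,s,\beta>0$ and the parameters satisfy
\begin{equation}\label{steps}
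\tau_k=\frac1{ck^\beta},\qquad \frac{\tau_{k+1}}{\tau_k}\le\theta_k\le1,\qquad \sigma_k=\frac{s^2}{\theta_k\tau_k},\qquad \rho^2:=s^2\|F\|^2<\frac43 .
\end{equation}

Zeng and Shi~\cite{ZS} studied both endpoints of the range of $\theta_k$ for $\beta=1$, $\rho<1$ and $\mu$-strongly convex $f$. For $\theta_k=\tau_{k+1}/\tau_k$ and $c<\mu$, their Theorem~4.2 gives a Lyapunov proof of the rate
\begin{equation}\label{rate}
\|x_k-x^\star\|^2=O(1/k^2),
\end{equation}
which goes back to~\cite{CP11}. For $\theta_k=1$, their Theorem~3.2 gives $O(1/k^{2-\epsilon})$. The order in~\eqref{rate} is optimal for strongly convex problems in high dimension~\cite{OX}. We ask for which problems the algorithm attains it.

\subsection{The role of strong convexity}

In~\eqref{lasso}, $f$ is strongly convex only if $A$ is injective. This rules out regression with more features than samples, compressed sensing and inpainting. The analyses in~\cite{CP11,CP16,TZ,ZS} nevertheless all rely on strong convexity, because they compare the iterates with a fixed point and need the curvature of the Lagrangian in $x$ to pay for the decrease of $\tau_k$. This curvature can be absent even though $\Phi$ grows quadratically. If $f=0$, for instance, the Lagrangian at a dual solution does not depend on $x$ at all.

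Several relaxations are known. Valkonen and Pock~\cite{VP} assume strong convexity on a subspace, modify the algorithm, and obtain mixed rates $O(1/k^2)+O(1/k)$. Valkonen~\cite{Val} replaces strong convexity by partial submonotonicity or subregularity of the primal-dual operator. With fixed step sizes, \texttt{PDHG} converges linearly under error bounds involving both the primal and the dual variables~\cite{LFP,Fer}, and it can exploit curvature coming from $g\circ F$ when $g$ is smooth~\cite{WX}. The recent method of Condat, Sadiev and Richt\'arik~\cite{CSR} has an $O(1/k^2)$ rate without primal strong convexity, for smooth $f$ and a strongly convex dual problem. The closest results in terms of assumptions concern restart and homotopy schemes~\cite{XYLY,RA,ACN}. These turn primal growth into rates of the orders considered in Sections~\ref{sec:qg} and~\ref{sec:holder} by repeatedly reinitializing an inner method. To our knowledge, such rates were not known for the iterates of~\eqref{pdhg} under primal growth alone.

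\subsection{A Lyapunov function with a moving reference point}

Growth of $\Phi$ gives information about averages of the iterates, since it is at averages that the standard analysis controls $\Phi$. To pass this information to the last iterate, we introduce a running average $\bar x_k$, used only in the proof, and a Lyapunov function of the form
\[
\|x_k-\Pi\bar x_k\|^2+\|x_k-\bar x_k\|^2+G_k
\]
with suitable weights. Here $\Pi$ projects onto the solution set and $G_k$ is a smoothed gap at $\bar x_k$. At each iteration we test the algorithm against a point near the segment from $\bar x_k$ to $\Pi\bar x_k$.

The ingredients have precedents. Smoothed gaps are used in~\cite{TFC,Fer}. Test points built from past iterates appear in the last-iterate analysis of subgradient methods~\cite{SZ,ZG}. The treatment of growth and of the moving projection is modelled on energy arguments for inertial methods~\cite{ADR,ADLR}. The constant $4/3$ is known for fixed step sizes~\cite{HMXY,LY,BUG}, and we borrow from that literature the use of monotonicity between consecutive iterates.

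\subsection{Overview of contributions}

\begin{itemize}
\item For $\mu$-strongly convex $f$, we prove~\eqref{rate} for all $c\le\mu$ and all parameters~\eqref{steps} with $\beta=1$ (Theorem~\ref{thm:sc}). This removes the $\epsilon$ in~\cite[Theorem~3.2]{ZS}.

\item Our main result, Theorem~\ref{thm:main}, proves~\eqref{rate} under the usual qualification condition when $\Phi$ merely has local quadratic growth. Both functions may be nonsmooth and extended valued. The growth modulus is normalized so that the range $c<\mu$ of~\cite[Theorem~4.2]{ZS} is retained. Examples show that the thresholds $\mu$ and $4/3$ cannot be raised and that the qualification condition cannot be dropped.

\item For growth of order $p$ and $\beta=1/(p-1)$, we prove the rate $O(k^{-2\beta})$ (Theorems~\ref{thm:p} and~\ref{thm:iff}). For Lipschitz $g$, the bound is nonasymptotic and dimension free, and it has a converse. In particular, quadratic growth is the weakest assumption under which~\eqref{rate} holds uniformly.

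\item For every problem~\eqref{lasso} and every $c>0$, we prove the rate $O(k^{-2\mu/c})$, with a sharp exponent (Theorem~\ref{thm:lasso}). It is strictly faster than~\eqref{rate} throughout the range $c<\mu$.
\end{itemize}

\section{Preliminaries}

The functions $f$ and $g$ are proper, lower semicontinuous and convex. We always assume that a saddle point exists. The saddle points form a closed convex set $X^\star\times Y^\star$, where $X^\star=\arg\min\Phi$, and they are characterized by
\[
-F^\top y^\star\in\partial f(x^\star),\qquad y^\star\in\partial g(Fx^\star).
\]
By Fenchel duality~\cite[Section~31]{Roc}, a saddle point exists if $\Phi$ has a minimizer and
\begin{equation}\label{Q}
0\in\ri(F\dom f-\dom g).\tag{Q}
\end{equation}
Condition~\eqref{Q} holds whenever $g$ is real valued. We write $\Pi$ for the projection onto $X^\star$ and $d(x)=\|x-\Pi x\|$.

We subtract a constant from $f$ so that $\min\Phi=0$. Replacing $(F,g,y_k,\sigma_k)$ by $(sF,\,g(\cdot/s),\,y_k/s,\,\sigma_k/s^2)$ changes neither $\Phi$ nor $x_k$. \emph{In all lemmas, proofs and examples we therefore take $s=1$ and $\|F\|=\rho$.} The function
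\[
\Psi(x,r)=f(x)+g(Fx-r)
\]
is jointly convex, and $\Psi(x,0)=\Phi(x)$. Adding the subgradient inequalities at a saddle point gives
\begin{equation}\label{dualbound}
\Psi(x,r)+\ip{y^\star}{r}\ge0\qquad\text{for all }x,\ r\text{ and }y^\star\in Y^\star .
\end{equation}

Our growth condition is an integrated form of the restricted secant inequality~\cite{ZY}.

\begin{defn}\label{def:G}
For $\mu>0$, we write $\Phi\in\mathcal G_\mu$ if there is $R_0>0$ such that
\[
\Phi(x)-\Phi\big(\Pi x+t(x-\Pi x)\big)\ge\frac\mu2(1-t^2)\,d(x)^2
\]
for all $t\in[0,1]$ and all $x\in\dom\Phi$ with $d(x)\le R_0$.
\end{defn}

\begin{lemma}\label{lem:G}
If $\Phi$ is $\mu$-strongly convex, in particular if $f$ is, then $\Phi\in\mathcal G_\mu$. Moreover, with both inequalities understood for small $d(x)$,
\[
\Phi\ge\mu d^2\quad\Longrightarrow\quad\Phi\in\mathcal G_\mu\quad\Longrightarrow\quad\Phi\ge\tfrac\mu2d^2 .
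\]
\end{lemma}

\begin{proof}
In the strongly convex case, $\Phi-\frac\mu2\|\cdot-x^\star\|^2$ is convex and minimal at $x^\star$, so it is nondecreasing along rays from $x^\star$. In general, convexity gives
\begin{equation}\label{ray}
\Phi\big(\Pi x+t(x-\Pi x)\big)\le t\,\Phi(x)\qquad(x\in\dom\Phi,\ 0\le t\le1).
\end{equation}
The first implication follows because $1-t\ge\frac12(1-t^2)$. For the second, take $t=0$.
\end{proof}

We also need the induction step of Chung's lemma~\cite{Chu} and Hoffman's error bound.

\begin{lemma}\label{lem:chung}
Let $0<\nu<\omega\le k$, $B\ge0$ and $C\ge B/(\omega-\nu)$. If $E_k\le Ck^{-\nu}$ and $E_{k+1}\le(1-\omega/k)E_k+Bk^{-1-\nu}$, then $E_{k+1}\le C(k+1)^{-\nu}$.
\end{lemma}

\begin{proof}
We have $E_{k+1}\le Ck^{-\nu}(1-\nu/k)$, and $1-\nu/k\le(1+1/k)^{-\nu}$.
\end{proof}

\begin{theorem}[Hoffman~\cite{Hof}]\label{thm:hof}
If the polyhedron $Z=\{z:Bz\le b'\}$ is nonempty, there is $C$ such that $\dist(z,Z)\le C\|(Bz-b')_+\|$ for all $z$.
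\end{theorem}

\section{The case: $f$ strongly convex}\label{sec:sc}

We begin with a one-step estimate that uses only convexity and serves all later sections. For $k>k_0$, put
\[
u_k=\frac{x_k-x_{k-1}}{\tau_{k-1}},\qquad v_k=y_{k-1}+Fu_k,\qquad e_k=y_k-v_k,\qquad \eta_k=\frac{\theta_{k-1}\tau_{k-1}}{\tau_k}-1 .
\]
Then $1\le1+\eta_k\le\tau_{k-1}/\tau_k$. The two proximal steps say that
\[
\xi_k:=-u_k-F^\top y_{k-1}\in\partial f(x_k),\qquad \zeta_k:=Fx_k-e_k/\sigma_{k-1}\in\partial g^\star(y_k).
\]
Define the residual
\begin{equation}\label{r}
r_k:=Fx_{k+1}-\zeta_k=\tau_k\big(Fu_{k+1}+(1+\eta_k)e_k\big)=\tau_k\big(v_{k+1}-v_k+\eta_ke_k\big).
\end{equation}
Since $y_k\in\partial g(\zeta_k)$, the subgradient inequalities for $f$ and $g$ add up to
\begin{equation}\label{subgrad}
\Psi(x,r)\ge\Psi(x_{k+1},r_k)-\ip{u_{k+1}}{x-x_{k+1}}-\ip{y_k}{r-r_k}\qquad\text{for all }x,r.
\end{equation}
For a test pair $(w,y)$, let $T_k(w,y)=\ip{u_{k+1}}{w-x_{k+1}}+\ip{r_k}{y-y_k}$. Taking $(x,r)=(w,0)$ in~\eqref{subgrad} gives
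\begin{equation}\label{T1}
T_k(w,y)\ge\Psi(x_{k+1},r_k)+\ip{y}{r_k}-\Phi(w).
\end{equation}
At a saddle point,
\begin{equation}\label{T2}
T_k(x^\star,y^\star)=\ip{\xi_{k+1}+F^\top y^\star}{x_{k+1}-x^\star}+\ip{\zeta_k-Fx^\star}{y_k-y^\star},
\end{equation}
and both terms are nonnegative by monotonicity.

Let $J=I-F^\top F$, whose spectrum lies in $(-\frac13,1]$, and let $|J|=(J^2)^{1/2}$. Set
\[
S(u)=\tfrac12\ip{|J|u}{u}\in\big[0,\tfrac12\|u\|^2\big],\qquad H_k(y)=\|v_k-y\|^2+S(u_k).
\]

\begin{lemma}\label{lem:basic}
There is $a\in(0,1]$, depending only on $\rho$, such that for all $k>k_0$ and all $(w,y)$,
\begin{equation}\label{basic}
2\tau_kT_k(w,y)\le\|x_k-w\|^2-\|x_{k+1}-w\|^2+\tau_k^2\big[(1+\chi_k)H_k(y)-H_{k+1}(y)\big]-N_k,
\end{equation}
where $N_k=a\tau_k^2(\|u_{k+1}\|^2+\|e_k\|^2)$ and $\chi_k=\eta_k^2/(a+2\eta_k)$. Here $1+\chi_k\le\tau_{k-1}/\tau_k$ and $\chi_k=O(k^{-2})$.
\end{lemma}

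\begin{proof}
Expanding squares and using~\eqref{r}, we obtain the identity
\begin{align*}
2\tau_kT_k(w,y)={}&\|x_k-w\|^2-\|x_{k+1}-w\|^2+\tau_k^2\big[\|v_k-y\|^2-\|v_{k+1}-y\|^2\big]\\
&+2\tau_k^2\eta_k\ip{e_k}{y-y_k}-\tau_k^2\underbrace{\big[\ip{Ju_{k+1}}{u_{k+1}}+\|e_k\|^2\big]}_{\mathbf{NE}} .
\end{align*}
By Young's inequality,
\[
2\eta_k\ip{e_k}{y-y_k}=2\eta_k\ip{e_k}{y-v_k}-2\eta_k\|e_k\|^2\le a\|e_k\|^2+\chi_k\|v_k-y\|^2 .
\]
Since $y_k-y_{k-1}=e_k+Fu_k$, the monotonicity inequality $\ip{\xi_{k+1}-\xi_k}{u_{k+1}}\ge0$ reads
\[
\|u_{k+1}\|^2-\ip{Ju_k}{u_{k+1}}+\ip{e_k}{Fu_{k+1}}\le0 .
\]
Add its left side to $\mathbf{NE}$. Using $\ip{Ju_k}{u_{k+1}}\le S(u_k)+S(u_{k+1})$ and $I+J-|J|\succeq mI$ with $m=\min\{1,3-2\rho^2\}$, we get
\[
\mathbf{NE}\ge S(u_{k+1})-S(u_k)+m\|u_{k+1}\|^2-\rho\|u_{k+1}\|\|e_k\|+\|e_k\|^2 .
\]
The condition $\rho^2<4/3$ implies $\rho^2<4m$. Hence the last three terms are at least $2a(\|u_{k+1}\|^2+\|e_k\|^2)$ for some $a=a(\rho)\in(0,1]$. This proves~\eqref{basic}. The claims on $\chi_k$ follow from $\chi_k\le\min\{\eta_k,\eta_k^2/a\}$.
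\end{proof}

For a saddle point, put $W_k(x^\star,y^\star)=\|x_k-x^\star\|^2+\tau_{k-1}^2H_k(y^\star)$, and let $W_k$ be the minimum of this quantity over $X^\star\times Y^\star$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{fejer}
W_{k+1}(x^\star,y^\star)+2\tau_kT_k(x^\star,y^\star)+N_k\le W_k(x^\star,y^\star).
\end{equation}
Thus $(x_k)$ is bounded, $(W_k)$ is nonincreasing, and $\sum N_k<\infty$. By~\eqref{r}, $\|r_k\|^2=O(N_k)$, so $r_k\to0$. Moreover, $\|x_j-\Pi x_k\|^2\le W_k$ for all $j\ge k$. Consequently,
\begin{equation}\label{limit}
W_k\to0\quad\Longrightarrow\quad x_k\to x_\infty\in X^\star\ \text{ and }\ \|x_k-x_\infty\|^2\le4W_k\quad(k>k_0).
\end{equation}

\begin{theorem}\label{thm:sc}
Let $f$ be $\mu$-strongly convex and $\beta=1$. Then $\|x_k-x^\star\|^2=O\big(k^{-2\min\{1,\mu/c\}}\big)$.
\end{theorem}

\begin{proof}
Let $\kappa=\min\{1,\mu/c\}$ and $Z_k=\|x_k-x^\star\|^2/\tau_k^2+H_k(y^\star)$. By~\eqref{T2}, $T_k(x^\star,y^\star)\ge\mu\|x_{k+1}-x^\star\|^2$. Dividing~\eqref{basic} by $\tau_k^2$ therefore gives
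\[
\frac{1+2\kappa/k}{(1+1/k)^2}\,Z_{k+1}\le(1+\chi_k)Z_k,
\]
because the fraction is at most one. Hence $Z_{k+1}\le(1+(2-2\kappa)/k+O(k^{-2}))Z_k$, and $Z_k=O(k^{2-2\kappa})$.
\end{proof}

\section{The case: $\Phi$ has quadratic growth}\label{sec:qg}

From now on $f$ is only convex. The exponent $\beta>0$ remains arbitrary until Theorem~\ref{thm:main}. We first show that~\eqref{Q} supplies a substitute for Lipschitz continuity of $g$. Let $\mathcal B$ be the convex hull of all the points $x_k$ and $\Pi x_k$, which is bounded.

\begin{lemma}\label{lem:Q}
Under~\eqref{Q}, there are $M,L\ge0$ and $y^\star\in Y^\star$ with $\|y^\star\|\le M$ such that:
\begin{enumerate}
\item[(i)] if $x\in\mathcal B$ and $\Psi(x,r)<\infty$, then some $z$ satisfies $\Phi(z)\le\Psi(x,r)+M\|r\|$ and $\|z-x\|\le L\min\{1,\|r\|\}$;
\item[(ii)] $\|y_k\|\le M+L\|u_{k+1}\|$ for all $k>k_0$.
\end{enumerate}
If $g$ is $M$-Lipschitz, this holds with that $M$, with $L=0$ and with any $y^\star\in Y^\star$.
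\end{lemma}

\begin{proof}
In the Lipschitz case, take $z=x$ and note that all subgradients of $g$ have norm at most $M$.

In general, fix $y^\star\in Y^\star$. The set $\mathcal C=F\dom f-\dom g$ consists of those $r$ for which $\Psi(\cdot,r)$ is finite somewhere. Let $\mathcal V$ be its span. By~\eqref{Q}, a ball of $\mathcal V$ of some radius $\varrho>0$ about the origin lies in the convex hull of finitely many points of $\mathcal C$. By convexity of $\Psi$, there is $C>0$ such that every $r$ in this ball admits a point $x^r$ with $\|x^r\|\le C$ and $\Psi(x^r,r)\le C$.

For (i), we may assume $r\ne0$. Put $r'=-\varrho r/\|r\|$, $t=\|r\|/(\varrho+\|r\|)$ and $z=(1-t)x+tx^{r'}$. Then $(1-t)r+tr'=0$ and $t\le\min\{1,\|r\|/\varrho\}$. Convexity and~\eqref{dualbound} give
\[
\Phi(z)\le\Psi(x,r)+t\big(C-\Psi(x,r)\big)\le\Psi(x,r)+(C/\varrho+\|y^\star\|)\|r\| .
\]
The bound on $\|z-x\|=t\|x^{r'}-x\|$ follows from the boundedness of $\mathcal B$.

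For (ii), let $k>k_0$. Both $r_k$ and $Fu_{k+1}$ lie in $\mathcal V$, so $e_k\in\mathcal V$ by~\eqref{r}. Thus $y_{k+1}-y_k=e_{k+1}+Fu_{k+1}\in\mathcal V$, and it suffices to bound the projection $y_k'$ of $y_k$ onto $\mathcal V$. If $y_k'\neq0$, apply~\eqref{subgrad} with $r=-\varrho y_k'/\|y_k'\|$ and $x=x^r$. Together with~\eqref{dualbound}, this gives
\[
(\varrho-\|r_k\|)\|y_k'\|\le C+\|y^\star\|\|r_k\|+\|x^r-x_{k+1}\|\|u_{k+1}\| .
\]
Since $r_k\to0$, (ii) holds for large $k$. Increasing $M$ covers the remaining indices.
\end{proof}

We now construct the Lyapunov function, assuming~\eqref{Q}. Given $\bar\kappa>0$ and $\delta\in(0,\frac14]$, set
\[
\alpha=\frac{20(1+\beta+\bar\kappa)}{\delta^2},\qquad\epsilon_k=\frac\alpha k,\qquad h_k=\frac{\tau_k}{\epsilon_k},\qquad\gamma_k=\tau_k\epsilon_k .
\]
Note that $h_k\gamma_k=\tau_k^2$, $\gamma_k/h_k=\epsilon_k^2$ and $\gamma_{k-1}/\gamma_k=(1-1/k)^{-1-\beta}$. Hence there is an integer $K\ge\alpha$, depending only on $\alpha,\beta,\rho,L$, such that for all $k\ge K$,
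\begin{equation}\label{K}
\begin{gathered}
\gamma_{k-1}\le(1+\epsilon_k/4)\gamma_k,\qquad 7(L+2)^2\epsilon_k\le a/2,\\
8L^2\gamma_{k-1}/a\le h_k/k,\qquad(1+\epsilon_{k-1})\max\{1,h_{k-1}/h_k\}\le2 .
\end{gathered}
\end{equation}
Let $k_1=\max\{k_0+1,K\}$, and define the running averages
\[
(\bar x_{k_1},\bar r_{k_1})=(\Pi x_{k_1},0),\qquad(\bar x_{k+1},\bar r_{k+1})=\frac{(\bar x_k,\bar r_k)+\epsilon_k(x_{k+1},r_k)}{1+\epsilon_k}.
\]
Then $\bar x_k\in\mathcal B$ and $\Psi(\bar x_k,\bar r_k)<\infty$. Let $z_k$ be the point given by Lemma~\ref{lem:Q}(i) for $(\bar x_k,\bar r_k)$. The test point will be
\[
w_k=(1-\delta)z_k+\delta\Pi z_k .
\]
With $\Lambda_k(y)=\Psi(\bar x_k,\bar r_k)+\ip{y}{\bar r_k}$, define
\begin{gather*}
U_k=\|x_k-\Pi\bar x_k\|^2,\qquad V_k=\|x_k-\bar x_k\|^2,\\
G_k=\max_y\Big\{2\Lambda_k(y)+\gamma_{k-1}\big(H_k(y)-2\|y\|^2+4M^2\big)\Big\}.
\end{gather*}
The maximum exists because the expression is a strictly concave quadratic in $y$. The Lyapunov function is
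\begin{equation}\label{E}
\E(k)=\delta U_k+(1+\epsilon_{k-1})\big[(1-\delta)V_k+h_{k-1}G_k\big],\qquad k\ge k_1 .
\end{equation}

We record three estimates. Dropping $H_k\ge0$ and using $2M\|\bar r_k\|\le\|\bar r_k\|^2/(4\gamma_{k-1})+4M^2\gamma_{k-1}$, we get
\begin{equation}\label{Glow}
G_k\ge2\Psi(\bar x_k,\bar r_k)+\frac{\|\bar r_k\|^2}{2\gamma_{k-1}}+4M^2\gamma_{k-1}\ge2\Phi(z_k)+\frac{\|\bar r_k\|^2}{4\gamma_{k-1}}\ge0 .
\end{equation}
By Lemma~\ref{lem:Q}(i) and~\eqref{K}, it follows that
\begin{equation}\label{zx}
\|z_k-\bar x_k\|^2\le4L^2\gamma_{k-1}G_k\le\frac{a}{2k}\,h_kG_k .
\end{equation}
Finally, the choice $y=y^\star$ and~\eqref{dualbound} give $G_k\ge\gamma_{k-1}H_k(y^\star)$. Therefore
\begin{equation}\label{Elow}
W_k\le U_k+h_{k-1}G_k\le\E(k)/\delta,\qquad d(\bar x_k)^2\le2(U_k+V_k)\le2\E(k)/\delta .
\end{equation}

The iterative difference can be estimated without any growth assumption.

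\begin{lemma}\label{lem:diff}
For $k\ge k_1$,
\[
\E(k+1)-\E(k)\le-(1-\delta)\epsilon_kV_k-\tau_k\Big[\Big(1-\frac2\alpha\Big)G_k-2\Phi(w_k)\Big]+10M^2\epsilon_k\tau_k^2 .
\]
\end{lemma}

\begin{proof}
Write $\Delta(w)=\|x_k-w\|^2-\|x_{k+1}-w\|^2$, which is affine in $w$.

\emph{Step 1: the smoothed gap.} Convexity of $\Psi$ gives
\[
(1+\epsilon_k)\Lambda_{k+1}(y)\le\Lambda_k(y)+\epsilon_k\big[\Psi(x_{k+1},r_k)+\ip{y}{r_k}\big].
\]
Bound the bracket by~\eqref{T1} and~\eqref{basic} with $w=w_k$. Since $\gamma_k(1+\chi_k)\le\gamma_{k-1}$, we obtain for every $y$
\begin{align*}
2(1+\epsilon_k)\Lambda_{k+1}(y)+\gamma_kH_{k+1}(y)&\le2\Lambda_k(y)+\gamma_{k-1}H_k(y)+B_k\\
&\le G_k+\gamma_{k-1}(2\|y\|^2-4M^2)+B_k,
\end{align*}
where $B_k=2\epsilon_k\Phi(w_k)+(\Delta(w_k)-N_k)/h_k$ does not depend on $y$. Hence
\[
(1+\epsilon_k)G_{k+1}\le G_k+B_k+\sup_y\Big\{\epsilon_k\gamma_kH_{k+1}(y)+\big[(1+\epsilon_k)\gamma_k-\gamma_{k-1}\big](4M^2-2\|y\|^2)\Big\}.
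\]
By~\eqref{K}, the square bracket lies between $\frac34\epsilon_k\gamma_k$ and $\epsilon_k\gamma_k$. We also have $\|v_{k+1}-y\|^2\le3\|v_{k+1}\|^2+\frac32\|y\|^2$, and Lemma~\ref{lem:Q}(ii) gives $\|v_{k+1}\|\le M+(L+2)\|u_{k+1}\|$. The supremum is therefore at most
\[
\epsilon_k\gamma_k\big(10M^2+7(L+2)^2\|u_{k+1}\|^2\big).
\]
Multiplying by $h_k$ and using~\eqref{K} again, we arrive at
\begin{equation}\label{step1}
(1+\epsilon_k)h_kG_{k+1}\le h_kG_k+2\tau_k\Phi(w_k)+\Delta(w_k)-\tfrac12N_k+10M^2\epsilon_k\tau_k^2 .
\end{equation}

\emph{Step 2: the moving test point.} Let $\bar w_k=(1-\delta)\bar x_k+\delta\Pi\bar x_k$. As $\Pi$ is nonexpansive, $\|w_k-\bar w_k\|\le\|z_k-\bar x_k\|$. By~\eqref{zx},
\begin{equation}\label{step2}
\Delta(w_k)-\Delta(\bar w_k)\le2\tau_k\|u_{k+1}\|\|z_k-\bar x_k\|\le\tfrac12N_k+\tfrac2a\|z_k-\bar x_k\|^2\le\tfrac12N_k+\frac{h_k}kG_k .
\end{equation}
The affine function $x\mapsto\|x-\Pi\bar x_{k+1}\|^2-\|x-\Pi\bar x_k\|^2$ is nonnegative at $\bar x_k$ and nonpositive at $\bar x_{k+1}$. Since $\epsilon_kx_{k+1}=(1+\epsilon_k)\bar x_{k+1}-\bar x_k$, it is nonpositive at $x_{k+1}$. That is, $\|x_{k+1}-\Pi\bar x_k\|^2\ge U_{k+1}$. Also, $\|x_{k+1}-\bar x_k\|^2=(1+\epsilon_k)^2V_{k+1}$. Thus
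\begin{equation}\label{step3}
\Delta(\bar w_k)=\delta\Delta(\Pi\bar x_k)+(1-\delta)\Delta(\bar x_k)\le\delta(U_k-U_{k+1})+(1-\delta)\big(V_k-(1+\epsilon_k)V_{k+1}\big).
\end{equation}

\emph{Step 3: summation.} Combining~\eqref{step1}--\eqref{step3} gives
\[
\E(k+1)\le\delta U_k+(1-\delta)V_k+\Big(h_k+\frac{h_k}k\Big)G_k+2\tau_k\Phi(w_k)+10M^2\epsilon_k\tau_k^2 .
\]
In $\E(k)$, the coefficient of $V_k$ is at least $(1+\epsilon_k)(1-\delta)$, and that of $G_k$ is $h_{k-1}+\tau_{k-1}\ge h_k-h_k/k+\tau_k$. Subtracting and using $h_k/k=\tau_k/\alpha$ proves the lemma.
\end{proof}

Growth is needed only at the point $z_k$.

\begin{lemma}\label{lem:contr}
Let $k\ge k_1$, $0<\kappa\le\bar\kappa$ and $D\ge0$. If
\begin{equation}\label{C}
\tau_k\big[\Phi(z_k)-\Phi(w_k)\big]\ge\frac\kappa k\,\delta\Big(1-\frac\delta2\Big)\big(d(z_k)^2-D^2\tau_k^2\big),
\end{equation}
then
\begin{equation}\label{contr}
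\E(k+1)\le\Big(1-\frac{2\kappa(1-\delta)^3}k\Big)\E(k)+(10\alpha M^2+2\kappa D^2)\frac{\tau_k^2}k .
\end{equation}
Condition~\eqref{C} holds in particular if
\begin{equation}\label{Csuff}
d(z_k)\le D\tau_k\qquad\text{or}\qquad\tau_k\Phi(z_k)\ge\frac\kappa k\,d(z_k)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{ray}, $\Phi(w_k)\le(1-\delta)\Phi(z_k)$, which proves the last assertion. Together with~\eqref{Glow}, it also shows that $G_k-2\Phi(w_k)$ is at least $\delta G_k$ and at least $2[\Phi(z_k)-\Phi(w_k)]$. Average these two bounds with weights $\delta$ and $1-\delta$. As $2/\alpha\le\delta^2/2$, we get
\[
\Big(1-\frac2\alpha\Big)G_k-2\Phi(w_k)\ge\frac{\delta^2}2G_k+2(1-\delta)\big[\Phi(z_k)-\Phi(w_k)\big].
\]
Insert this and~\eqref{C} into Lemma~\ref{lem:diff}. Since $\tau_k=\alpha h_k/k$ and $\alpha\delta^2\ge20\kappa$,
\[
\E(k+1)-\E(k)\le-\frac{2\kappa}k\Big[5(V_k+h_kG_k)+\delta(1-\delta)^2d(z_k)^2\Big]+(10\alpha M^2+2\kappa D^2)\frac{\tau_k^2}k .
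\]
On the other hand, \eqref{zx} gives $\sqrt{U_k}\le\sqrt{V_k}+d(\bar x_k)\le d(z_k)+\sqrt{V_k}+\sqrt{h_kG_k}$. Hence
\[
\delta U_k\le\delta(1+\delta)d(z_k)^2+2(1+\delta)(V_k+h_kG_k),
\]
and the last condition in~\eqref{K} yields $\E(k)\le\delta(1+\delta)d(z_k)^2+5(V_k+h_kG_k)$. The square bracket above is therefore at least $(1-\delta)^3\E(k)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{Q} and $\Phi\in\mathcal G_\mu$. Take any parameters~\eqref{steps} with $\beta=1$ and any starting point. Then the iterates $x_k$ of~\eqref{pdhg} converge to a minimizer $x_\infty$ of $\Phi$. If $c<\mu$, then
\[
\|x_k-x_\infty\|^2=O\Big(\frac1{k^2}\Big).
\]
If $c\ge\mu$, then $\|x_k-x_\infty\|^2=O(k^{-\nu})$ for every $\nu<2\mu/c$.
\end{theorem}

\begin{proof}
Fix $\nu\in(0,2]$ with $\nu<2\mu/c$. Let $\bar\kappa=\mu/c$, and choose $\delta$ so that $2\bar\kappa(1-\delta)^3>\nu$. If $d(z_k)\le R_0$, then Definition~\ref{def:G} with $t=1-\delta$ is exactly~\eqref{C} with $\kappa=\bar\kappa$ and $D=0$.

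We show that this case eventually applies. By Lemma~\ref{lem:Q}(i), there is $R\ge R_0$ with $d(z_k)\le R$ for all $k$. If $d(z_k)>R_0$, then~\eqref{ray} with $t=R_0/d(z_k)$ gives
\[
\Phi(z_k)\ge\frac{\mu R_0}2\,d(z_k)\ge\frac{\mu R_0}{2R}\,d(z_k)^2 .
\]
So~\eqref{C} holds for every $k\ge k_1$ with $\kappa=\bar\kappa R_0/(2R)$ and $D=0$. Lemmas~\ref{lem:contr} and~\ref{lem:chung}, the latter with a small exponent, give $\E(k)\to0$. As $h_k$ is constant for $\beta=1$, estimates~\eqref{zx} and~\eqref{Elow} imply $d(z_k)\to0$.

Thus~\eqref{contr} holds with $\kappa=\bar\kappa$ for all large $k$, and its last term is $O(k^{-1-\nu})$. Lemma~\ref{lem:chung} gives $\E(k)=O(k^{-\nu})$. We conclude by~\eqref{Elow} and~\eqref{limit}.
\end{proof}

\begin{remark}\label{rem:sharp}
The following examples show that the hypotheses are sharp.

(a) \emph{The threshold on $c$.} In one dimension, let $f(x)=\frac\mu2(x-1-\lambda/\mu)^2$, $g=\lambda|\cdot|$ and $F=1$, so that $x^\star=1$. Start from $(0,\lambda)$. By induction, $x_k$ increases, $y_k=\lambda$, and $1-x_{k+1}=(1-x_k)/(1+\mu\tau_k)$. Hence $|x_k-x^\star|^2=\Theta(k^{-2\mu/c})$, and~\eqref{rate} fails for $c>\mu$.

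(b) \emph{The constant $4/3$.} Let $f(x)=\frac\mu2x^2$, $g^\star=0$ and $F=\rho$ with $\rho^2>4/3$. In the variables $(x_k/\tau_k,y_k)$, the iteration is linear, with matrices converging to
\[
\begin{pmatrix}1&-\rho\\ \rho&1-2\rho^2\end{pmatrix}.
\]
The eigenvalue $1-\rho^2-\rho\sqrt{\rho^2-1}$ is strictly dominant and less than $-1$. For large $k_0$, every step maps a narrow double cone about its eigenvector into itself and expands it by a fixed factor. Iterates starting at a nonzero point of this cone diverge.

(c) \emph{The condition~\eqref{Q}.} Let $f$ be the indicator of $\{(t,t'):t'\ge t^4\}$, let $F(t,t')=t'$, and let $g$ be the indicator of $\{0\}$. The origin is a saddle point. Since $\dom\Phi=\{0\}$, we have $\Phi\in\mathcal G_\mu$ for every $\mu$. Let $t_k$ be the first coordinate of $x_k$, with $t_{k_0}>0$. The normal vector $\tau_k\xi_{k+1}$ equals $m_k(4t_{k+1}^3,-1)$ for some $m_k\ge0$, and it is bounded by~\eqref{fejer}. From $t_k=t_{k+1}+4m_kt_{k+1}^3$ we get $0<t_{k+1}\le t_k$ and $t_{k+1}^{-2}-t_k^{-2}\le8m_k$. Hence $\|x_k\|^2=\Omega(1/k)$.
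\end{remark}

\section{The case: $\Phi$ has growth of order $p$}\label{sec:holder}

In this section $p>1$ and $\beta=1/(p-1)$, so that $(c\tau_k)^{p-1}=1/k$. We use~\eqref{E} with
\[
\kappa=\bar\kappa=2\beta,\qquad\delta=\tfrac18,\qquad\omega:=2\kappa(1-\delta)^3>2\beta .
\]
For $p>2$, no condition on $c$ is needed.

\begin{theorem}\label{thm:p}
Assume~\eqref{Q}, and suppose that $\Phi(x)\ge\mu d(x)^p$ for small $d(x)$, where $p>2$ and $\mu>0$. For every $c>0$, the iterates converge to a minimizer $x_\infty$, and $\|x_k-x_\infty\|^2=O(k^{-2/(p-1)})$.
\end{theorem}

\begin{proof}
The sequence $(z_k)$ is bounded. By~\eqref{ray}, there is thus $\mu'>0$ with $\Phi(z_k)\ge\mu'd(z_k)^p$ for all $k$. Choose $D$ with $\mu'D^{p-2}=\kappa c^{p-1}$. If $d(z_k)>D\tau_k$, then
\[
\tau_k\Phi(z_k)\ge\mu'D^{p-2}\tau_k^{p-1}d(z_k)^2=\frac\kappa k\,d(z_k)^2 .
\]
So~\eqref{Csuff} always holds. Lemmas~\ref{lem:contr} and~\ref{lem:chung} give $\E(k)=O(k^{-2\beta})$, and~\eqref{Elow} and~\eqref{limit} finish the proof.
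\end{proof}

For Lipschitz $g$, all constants can be controlled, and the implication can be reversed.

\begin{theorem}\label{thm:iff}
Let $p>1$, let $g$ be $M$-Lipschitz with $M>0$, and fix $D\ge M/s$ and an integer $K_0\ge1$. Call a start \emph{admissible} if $k_0\ge K_0$, $d(x_{k_0})\le D\tau_{k_0}$ and $\|y_{k_0}\|\le M$. Consider the condition
\begin{equation}\label{H}
\Phi(x)\ge\Gamma\,c^{p-1}D^{2-p}\,d(x)^p\qquad\text{whenever }d(x)\le D\tau_{K_0}.
\end{equation}
\begin{enumerate}
\item[(a)] There are $\Gamma,C>0$, depending only on $p$ and $\rho$, with the following property. Under~\eqref{H}, the iterates from any admissible start converge to a minimizer $x_\infty$, and $\|x_k-x_\infty\|\le CD\tau_k$ for all $k>k_0$.
\item[(b)] Conversely, suppose that for some $C\ge1$, every admissible start gives $d(x_k)\le CD\tau_k$ for all $k>k_0$. Then~\eqref{H} holds with some $\Gamma>0$ depending only on $p$ and $C$.
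\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $F\neq0$, that $\Phi\ge\mu d^p$ on $\{d\le R\}$, and that the initial point lies in this set. Take $s=1/\|F\|$, $D=M\|F\|$, $k_0=K_0=\lceil\Gamma D/(\mu R^{p-1})\rceil$, $c=D/(Rk_0^\beta)$ and $y_{k_0}=0$. Then (a) gives $\|x_k-x_\infty\|\le CR(k_0/k)^\beta$. For $p=2$, this implies
\[
\|x_k-x_\infty\|^2\le\frac{C'}{k^2}\Big(R+\frac{M\|F\|}\mu\Big)^2
\]
with an absolute constant $C'$. For $p<2$, the rate is faster than $1/k^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
After rescaling to $s=1$, we have $M\le D$, and all of $Y^\star$ lies in the ball of radius $M$. At distance $d(x)=D\tau_k$, the right side of~\eqref{H} equals $\Gamma D^2\tau_k/k$.

(a) Here $L=0$ and $z_k=\bar x_k$, and $K$ depends only on $p$ and $\rho$. We first bound $\E(k_1)$. Let $x^\star=\Pi x_{k_0}$ and $y^\star\in Y^\star$. Since $x^\star=\prox_{\tau_{k_0}f}(x^\star-\tau_{k_0}F^\top y^\star)$, nonexpansiveness gives $\|x_{k_0+1}-x^\star\|\le4D\tau_{k_0}$. Then $\|u_{k_0+1}\|\le5D$ and $\|v_{k_0+1}-y^\star\|\le8D$, so
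\begin{equation}\label{init}
W_k\le W_{k_0+1}\le100D^2\tau_{k_0}^2\qquad(k>k_0).
\end{equation}
At $k=k_1$ we have $U_k=V_k=d(x_k)^2$ and, for every $y^\star\in Y^\star$,
\[
G_k=\gamma_{k-1}\big(2\|v_k\|^2+S(u_k)+4M^2\big)\le\gamma_{k-1}\big(4H_k(y^\star)+8M^2\big).
\]
As $k_1\le Kk_0$, it follows that $\E(k_1)\le8W_{k_1}+16M^2\tau_{k_0}^2\le816K^{2\beta}D^2\tau_{k_1}^2$. Set
\[
C_1=\max\Big\{816K^{2\beta},\ \frac{10\alpha+2\kappa}{\omega-2\beta}\Big\},\qquad\Gamma=4\kappa\sqrt{C_1}.
\]

We prove $\E(k)\le C_1D^2\tau_k^2$ for $k\ge k_1$ by induction. If it holds at $k$, then $d(z_k)\le4\sqrt{C_1}D\tau_k$ by~\eqref{Elow}. Suppose that $d(z_k)>D\tau_k$. Apply~\eqref{H} at the point of the segment $[\Pi z_k,z_k]$ at distance $D\tau_k$ from $X^\star$. By~\eqref{ray},
\[
\tau_k\Phi(z_k)\ge\frac{\Gamma D\tau_k}k\,d(z_k)\ge\frac\kappa k\,d(z_k)^2 .
\]
Thus~\eqref{Csuff} holds in either case. Lemma~\ref{lem:contr} and Lemma~\ref{lem:chung} with $\nu=2\beta$ complete the induction. By~\eqref{Elow}, $W_k\le8C_1D^2\tau_k^2$ for $k\ge k_1$. By~\eqref{init}, the same bound holds for $k_0<k<k_1$. Now apply~\eqref{limit}.

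(b) Let $x\in\dom\Phi$ with $0<d(x)\le D\tau_{K_0}$. Choose $k_0\ge K_0$ with $D\tau_{k_0+1}<d(x)\le D\tau_{k_0}$, so that $d(x)>2^{-\beta}D\tau_{k_0}$. The start $(x,y^\star)$ at index $k_0$ is admissible. Let $\ell=\lceil(2^{\beta+1}C)^{1/\beta}\rceil$ and $k=\ell k_0$. By assumption, $d(x_k)\le d(x)/2$, and hence $\|x_k-x\|\ge d(x)/2$.

We bound this displacement in terms of $\Phi(x)$. The first iteration is a proximal step on $f+\ip{F\,\cdot}{y^\star}-g^\star(y^\star)$, a function lying between $0$ and $\Phi$. Hence $\|x_{k_0+1}-x\|^2\le2\tau_{k_0}\Phi(x)$, and
\[
\|x_{k_0+1}-x\|^2+\tau_{k_0}^2H_{k_0+1}(y^\star)\le\big(1+\rho^2+\tfrac12\big)\|x_{k_0+1}-x\|^2\le6\tau_{k_0}\Phi(x).
\]
By~\eqref{T1} and~\eqref{dualbound}, $T_j(x,y^\star)\ge-\Phi(x)$. Summing~\eqref{basic} over $k_0<j<k$ therefore gives $\|x_k-x\|^2\le6\ell k_0\tau_{k_0}\Phi(x)$. Consequently,
\[
\Phi(x)\ge\frac{d(x)^2}{24\ell k_0\tau_{k_0}}\ge\frac{4^{-\beta}}{24\ell}\cdot\frac{D^2\tau_{k_0}}{k_0}\ge\frac{4^{-\beta}}{24\ell}\,c^{p-1}D^{2-p}d(x)^p .\qedhere
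\]
\end{proof}

\section{The case: the generalized \texttt{Lasso}}

We return to~\eqref{lasso}, with $f=\frac12\|A\cdot-\,b\|^2$ up to a constant, $g=\lambda\|\cdot\|_1$, $\lambda>0$, and arbitrary matrices $A$ and $F$. A minimizer exists, because $\Phi$ is invariant along $\ker A\cap\ker F$ and coercive on its orthogonal complement. Condition~\eqref{Q} holds. In this section, $C$ denotes constants that may depend on the problem and the parameters, but not on $k$, $x$, $y$ or the choice of saddle point.

Fix a saddle point and let $q=\nabla f(x^\star)=-F^\top y^\star$. Then
\[
\Phi(x)=\tfrac12\|A(x-x^\star)\|^2+\psi(x),\qquad\psi(x):=\lambda\|Fx\|_1+\ip qx=\lambda\|Fx\|_1-\ip{y^\star}{Fx}\ge0 .
\]
Thus $X^\star=\{x\in\mathcal K:Ax=Ax^\star\}$, where $\mathcal K=\{\psi\le0\}$ is a polyhedral cone. In particular, $Ax^\star$, $q$ and $\psi$ do not depend on the saddle point. Also,
\[
Y^\star=\{y:\|y\|_\infty\le\lambda,\ F^\top y=-q\},
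\]
since any such $y$ satisfies $\ip y{Fx^\star}=\lambda\|Fx^\star\|_1$. As $\psi$ is a maximum of finitely many linear functions, Theorem~\ref{thm:hof} gives, for all $x$ and all $\|y\|_\infty\le\lambda$,
\begin{equation}\label{hof}
\begin{gathered}
\dist(x,\mathcal K)\le C\psi(x),\qquad d(x)\le C\big(\|A(x-x^\star)\|+\psi(x)\big),\\
\dist(y,Y^\star)\le C\|F^\top y+q\| .
\end{gathered}
\end{equation}
The function $\psi$ is bounded on $\{d\le1\}$. Squaring the second inequality therefore shows that there is always some $\mu>0$ such that
\begin{equation}\label{qg}
\Phi(x)\ge\tfrac\mu2d(x)^2\qquad\text{for small }d(x).
\end{equation}
If $A$ is injective, the strong convexity modulus of $f$ is one such constant.

\begin{lemma}\label{lem:lasso}
Let $\beta=1$ and let $\mu$ satisfy~\eqref{qg}. For all large $k$,
\[
(1+2\mu\tau_k-C\tau_k^2)\,W_{k+1}\le W_k .
\]
\end{lemma}

\begin{proof}
If $x\in\mathcal K$, the segment $[\Pi x,x]$ lies in $\mathcal K$. Applying~\eqref{qg} near $\Pi x$ and rescaling gives $\|A(x-x^\star)\|\ge\sqrt\mu\,d(x)$. For arbitrary $x$, project onto $\mathcal K$ and use~\eqref{hof} to get $\|A(x-x^\star)\|\ge\sqrt\mu\,d(x)-C\psi(x)$. This implies
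\begin{equation}\label{curv}
\mu d(x)^2\le\|A(x-x^\star)\|^2+Cd(x)\psi(x).
\end{equation}

Let $(x^\star,y^\star)$ attain $W_k$, and write $d_+=d(x_{k+1})$. By~\eqref{T2},
\[
T_k(x^\star,y^\star)=\|A(x_{k+1}-x^\star)\|^2+\pi_k,\qquad\pi_k:=\ip{\zeta_k-Fx^\star}{y_k-y^\star}\ge0 .
\]
Since $\ip{Fx^\star}{y^\star-y_k}\ge0$ and $\ip{\zeta_k}{y_k}=\lambda\|\zeta_k\|_1$, we have
\[
\pi_k\ge\lambda\|\zeta_k\|_1-\ip{y^\star}{\zeta_k}\ge\psi(x_{k+1})-C\|r_k\| .
\]
Lemma~\ref{lem:G} gives $\Phi\in\mathcal G_{\mu/2}$, so $d_+\to0$ by Theorem~\ref{thm:main}. For large $k$, \eqref{curv} therefore yields
\[
\mu d_+^2\le\|A(x_{k+1}-x^\star)\|^2+Cd_+(\pi_k+\|r_k\|)\le T_k(x^\star,y^\star)+Cd_+\|r_k\| .
\]
Insert this into~\eqref{fejer}. Using $\|r_k\|^2\le CN_k$, $d_+^2\le W_{k+1}$ and Young's inequality, we obtain
\begin{equation}\label{l1}
W_{k+1}+2\mu\tau_kd_+^2+\tfrac12N_k\le W_k+C\tau_k^2W_{k+1}.
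\end{equation}

It remains to compare $d_+^2$ with $W_{k+1}$. The primal step reads $F^\top y_k+q=-u_{k+1}-A^\top A(x_{k+1}-x^\star)$. By~\eqref{hof} and $v_{k+1}=y_k+Fu_{k+1}$, we get $\dist(v_{k+1},Y^\star)\le C(\|u_{k+1}\|+d_+)$. Hence
\[
d_+^2\ge W_{k+1}-CN_k-C\tau_k^2W_{k+1}.
\]
Substitute this into~\eqref{l1}. For large $k$, the term $2\mu C\tau_kN_k$ is absorbed by $\frac12N_k$, which proves the lemma.
\end{proof}

Multiplying these inequalities gives $W_k=O(k^{-2\mu/c})$. With~\eqref{limit} and Remark~\ref{rem:sharp}(a), this proves our last result.

\begin{theorem}\label{thm:lasso}
Consider any generalized \texttt{Lasso} problem~\eqref{lasso}, and let $\mu>0$ be any constant satisfying~\eqref{qg}. For every $c>0$ and all parameters~\eqref{steps} with $\beta=1$, the iterates converge to a solution $x_\infty$, and
\[
\|x_k-x_\infty\|^2=O\big(k^{-2\mu/c}\big).
\]
For every $\mu$ and $c$, there is an instance on which this order is attained.
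\end{theorem}

The theorem requires neither uniqueness nor strict complementarity. It describes the accelerated schedule and does not claim that this schedule is asymptotically the best one for~\eqref{lasso}. Fixed step sizes give linear convergence there, with a factor governed by a primal-dual error-bound constant~\cite{LFP,Fer}. The accelerated schedule, suitably initialized, also obeys Theorem~\ref{thm:iff}(a), which involves no dual error bound.

\section{Conclusion and discussion}

The $O(1/k^2)$ rate of accelerated \texttt{PDHG} is determined by the growth of the objective, regardless of how the curvature is divided between $f$ and $g$. Under the usual qualification condition, quadratic growth suffices for both schemes studied in~\cite{ZS}. For Lipschitz $g$, it is also necessary for a uniform bound. The same Lyapunov function handles other growth exponents, and on the generalized \texttt{Lasso} the rate improves to $O(k^{-2\mu/c})$.

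Some questions remain. Theorem~\ref{thm:main} does not decide whether~\eqref{rate} holds at $c=\mu$, although Theorems~\ref{thm:sc} and~\ref{thm:lasso} show that it does for strongly convex $f$ and for the generalized \texttt{Lasso}. For non-Lipschitz $g$, the constants in Theorems~\ref{thm:main} and~\ref{thm:p} depend on the instance through Lemma~\ref{lem:Q}. Finally, the step sizes use the growth exponent and, for $p\le2$, a lower bound on the growth constant. It would be useful to choose them adaptively without restarting.

\begin{thebibliography}{99}\small
\bibitem{ACN} B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.
\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv preprint, 2024.
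\bibitem{ADR} J.-F. Aujol, C. Dossal and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{BUG} S. Banert, M. Upadhyaya and P. Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.
\bibitem{CP11} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
\bibitem{CP16} A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math. Program.} 159, 2016.
\bibitem{Chu} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{CSR} L. Condat, A. Sadiev and P. Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.
\bibitem{Fer} O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.
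\bibitem{HMXY} B. He, F. Ma, S. Xu and X. Yuan. A generalized primal-dual algorithm with improved convergence condition for saddle point problems. \emph{SIAM J. Imaging Sci.} 15, 2022.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LFP} P. Latafat, N. M. Freris and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. \emph{IEEE Trans. Automat. Control} 64, 2019.
\bibitem{LY} Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139.
\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{RA} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30, 2020.
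\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{TT} R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. \emph{Ann. Statist.} 39, 2011.
\bibitem{TFC} Q. Tran-Dinh, O. Fercoq and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{TZ} Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Val} T. Valkonen. Preconditioned proximal point methods and notions of partial subregularity. arXiv:1711.05123.
\bibitem{VP} T. Valkonen and T. Pock. Acceleration of the PDHGM on partially strongly convex functions. \emph{J. Math. Imaging Vision} 59, 2017.
\bibitem{WX} J. Wang and L. Xiao. Exploiting strong convexity from data with primal-dual first-order algorithms. \emph{ICML}, 2017.
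\bibitem{XYLY} Y. Xu, Y. Yan, Q. Lin and T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. \emph{NeurIPS}, 2016.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
\bibitem{ZS} X. Zeng and B. Shi. A Lyapunov analysis of accelerated PDHG algorithms. arXiv preprint, July 2024.
\bibitem{ZY} H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645.
\end{thebibliography}
\end{document}
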